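# A Short Proof of Strong Convergence of the Hybrid Method with Perturbation for Lipschitzian Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many $L$-Lipschitzian pseudocontractive self-mappings of a closed convex subset of a real Hilbert space, with a nonempty set $\Omega$ of common fixed points. Ceng and Wen introduced a hybrid projection method for such a family, perturbed by a Lipschitzian strongly monotone operator. They proved that its two sequences converge in norm to $P_\Omega x_0$ when the step sizes stay in a compact subinterval of $(0,1/(L+1))$ and the perturbation parameters lie in a prescribed range and tend to zero. We give a short proof of this theorem under the same hypotheses. The proof evaluates one affine function twice, at a common fixed point and at the limit of the iterates. Beyond completeness, it uses only the basic properties of the metric projection.

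## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T:C\to C$. Such a mapping is *pseudocontractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.\tag{1.1}$$

Expanding the square shows that (1.1) is the same as $\langle (I-T)x-(I-T)y,x-y\rangle\ge0$. In particular,

$$\langle x-Tx,x-p\rangle\ge0,\quad\forall x\in C,\ p\in\operatorname{Fix}(T).\tag{1.2}$$

For $\kappa,\eta>0$, a mapping $F:C\to H$ is *$\kappa$-Lipschitzian and $\eta$-strongly monotone* if

$$\|Fx-Fy\|\le\kappa\|x-y\|,\qquad\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in C.\tag{1.3}$$

Ishikawa [1] showed how to approximate a fixed point of a Lipschitzian pseudocontraction when $C$ is compact. Mann's iteration can fail even in that setting, as Chidume and Mutangadura [2] showed. Without compactness, strong convergence can be enforced by projecting the initial point onto sets that contain the fixed points. This was done for nonexpansive mappings by Nakajo and Takahashi [3], and for Lipschitzian pseudocontractions by Zhou [4]. Takahashi, Takeuchi and Kubota [5] introduced a variant in which the sets are nested, and Yao, Liou and Marino adapted it as follows.

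**Theorem YLM** (see [6]). *Suppose that $T:C\to C$ is an $L$-Lipschitzian pseudocontraction with a fixed point, and that $0<a\le\alpha_n\le b<1/(L+1)$. Given $x_0\in H$, put $C_1=C$, $x_1=P_Cx_0$ and, for $n\ge1$,*

$$\begin{aligned}
y_n&=(1-\alpha_n)x_n+\alpha_nTx_n,\\
C_{n+1}&=\{z\in C_n:\|\alpha_n(I-T)y_n\|^2\le2\alpha_n\langle x_n-z,(I-T)y_n\rangle\},\\
x_{n+1}&=P_{C_{n+1}}x_0.
\end{aligned}\tag{1.4}$$

*Then $x_n\to P_{\operatorname{Fix}(T)}x_0$ in norm.*

Ungchittrakool [7] extended this result to a pair consisting of a Lipschitzian pseudocontraction and a strict pseudocontraction. Ceng and Wen [8] extended it to finite families, with a vanishing perturbation by an operator satisfying (1.3). Their main result, [8, Theorem 2.7], is Theorem 2.2 below.

The only proof of that result known to us is the original one, which has two substantial parts. The first shows that every $C_n$ contains the common fixed points, through a long expansion of a squared distance. The second identifies the weak cluster points of $\{x_n\}$, using asymptotic regularity and Zhou's demiclosedness theorem [9], and then passes from weak to strong convergence.

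It is known that weak cluster points can be avoided when the sets are nested. Kimura and Takahashi [10] do this by Mosco convergence, and Bauschke, Chen and Wang [11] by a Cauchy sequence argument, which we borrow in Lemma 1.1. That device does not help with the first part, since the inclusion of the solutions in $C_n$ is a hypothesis of the abstract result [11, Theorem 1.3].

Our contribution is to reduce the first part to one line. Once the inequality defining $C_{n+1}$ is written around $y_n$, it follows at a common fixed point from (1.2) and the elementary implication

$$\|u-v\|\le\|u\|\quad\Longrightarrow\quad\|v\|^2\le2\langle u,v\rangle.$$

The same defining inequality, evaluated at the limit of $\{x_n\}$, then finishes the proof. The estimate (2.4) that supplies the premise of this implication has the form of the relative error condition of Solodov and Svaiter [12], familiar from extragradient methods.

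We take only the following textbook facts for granted (see [13, Chapters 3 and 4]). If $K\subset H$ is nonempty, closed and convex, then every $x\in H$ has a unique nearest point $P_Kx$ in $K$, the mapping $P_K$ is nonexpansive, and

$$\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2,\quad\forall z\in K.\tag{1.5}$$

The next two lemmas are known; see [11, 14] for the first and compare [15] for the second. We prove both, so that the whole argument is on the page.

**Lemma 1.1.** *Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $H$ with $D=\bigcap_nC_n\neq\emptyset$. Then $P_{C_n}x_0\to P_Dx_0$ in norm for every $x_0\in H$.*

*Proof.* Put $x_n=P_{C_n}x_0$ and $d_n=\|x_n-x_0\|$, so that $d_n\le\|P_Dx_0-x_0\|$. For $m\ge n$ we have $x_m\in C_n$, and (1.5) gives

$$\|x_m-x_n\|^2\le d_m^2-d_n^2.\tag{1.6}$$

Thus $\{d_n\}$ is nondecreasing and bounded, and $\{x_n\}$ is a Cauchy sequence. Its limit lies in every $C_n$ and is no farther from $x_0$ than $P_Dx_0$, so it equals $P_Dx_0$. □

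**Lemma 1.2.** *Let $F$ satisfy (1.3) and let $0\le t\le2\eta/\kappa^2$. Then $Q=P_C(I-tF)$ is nonexpansive on $C$, and $\|x-Qx\|\le t\|Fx\|$ for all $x\in C$.*

*Proof.* By (1.3),

$$\|(x-y)-t(Fx-Fy)\|^2\le(1-2t\eta+t^2\kappa^2)\|x-y\|^2\le\|x-y\|^2.\tag{1.7}$$

Both claims follow, since $P_C$ is nonexpansive and fixes each point of $C$. □

## 2. Main Result

We treat a finite family at once and obtain the case of a single mapping afterwards.

**Algorithm 2.1** (see [8, Algorithm 2.6]). Let $T_1,\dots,T_N$ be self-mappings of $C$, repeated cyclically by the rule $T_{n+N}=T_n$. Let $F:C\to H$, $\mu>0$, $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset[0,1)$ be given, and abbreviate $Q_n=P_C(I-\lambda_n\mu F)$. Starting from $x_0\in H$, put $C_1=C$, $x_1=P_Cx_0$ and, for $n\ge1$,

$$\begin{aligned}
y_n&=(1-\alpha_n)x_n+\alpha_nQ_nT_nx_n,\\
C_{n+1}&=\Big\{z\in C_n:\|\alpha_n(I-Q_nT_n)y_n\|^2\le2\alpha_n\big[\langle x_n-z,(I-Q_nT_n)y_n\rangle\\
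&\hspace{15em}-\langle T_ny_n-Q_nT_ny_n,y_n-z\rangle\big]\Big\},\\
x_{n+1}&=P_{C_{n+1}}x_0.
\end{aligned}\tag{2.1}$$

**Theorem 2.2** (Ceng and Wen [8, Theorem 2.7]). *Let $T_1,\dots,T_N:C\to C$ be $L$-Lipschitzian pseudocontractions with $\Omega=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset$, and let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Suppose that*

$$0<a\le\alpha_n\le b<\frac1{L+1},\qquad0\le\lambda_n<1,\qquad\lambda_n\to0,\qquad0<\mu<\frac{2\eta}{\kappa^2}.$$

*Then, for every $x_0\in H$, the sequences $\{x_n\}$ and $\{y_n\}$ in (2.1) are well defined, and both converge in norm to $P_\Omega x_0$, the unique point of $\Omega$ nearest to $x_0$.*

*Proof.* We first show by induction that $C_n$ is closed and convex and contains $\Omega$. This is clear for $n=1$. If it holds for $n$, then $x_n$ and $y_n$ are well-defined points of $C$. Put

$$u_n=(I-Q_nT_n)x_n,\qquad v_n=(I-Q_nT_n)y_n,\qquad e_n=T_ny_n-Q_nT_ny_n.\tag{2.2}$$

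Then $x_n-y_n=\alpha_nu_n$ and $v_n-e_n=y_n-T_ny_n$, and $C_{n+1}$ consists of the points $z\in C_n$ such that

$$\frac{\alpha_n}{2}\|v_n\|^2\le g_n(z):=\langle x_n-z,v_n\rangle-\langle e_n,y_n-z\rangle.\tag{2.3}$$

Since $g_n$ is continuous and affine, $C_{n+1}$ is closed and convex. By Lemma 1.2, the mapping $I-Q_nT_n$ is $(L+1)$-Lipschitzian. Hence, with $q=b(L+1)<1$,

$$\|u_n-v_n\|\le(L+1)\|x_n-y_n\|\le q\|u_n\|.\tag{2.4}$$

Squaring $\|u_n-v_n\|\le\|u_n\|$ gives $\|v_n\|^2\le2\langle u_n,v_n\rangle$. For $p\in\Omega$, write $x_n-p=\alpha_nu_n+(y_n-p)$ and use (1.2) to get

$$g_n(p)=\alpha_n\langle u_n,v_n\rangle+\langle y_n-T_ny_n,y_n-p\rangle\ge\frac{\alpha_n}{2}\|v_n\|^2.\tag{2.5}$$

Thus $p\in C_{n+1}$, which completes the induction.

By Lemma 1.1, $x_n\to x^*:=P_Dx_0$, where $D=\bigcap_nC_n\supset\Omega$. It remains to prove that $y_n\to x^*$ and $x^*\in\Omega$, for the unique nearest point of $D$ is then also the unique nearest point of $\Omega$.

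For $x\in C$ and $p\in\Omega$ we have $\|T_nx-p\|\le L\|x-p\|$ and $\|Q_nx-x\|\le\mu\|Fx\|$, and $F$ is Lipschitzian. So the boundedness of $\{x_n\}$ passes to $\{y_n\}$, $\{v_n\}$ and $\{F(T_ny_n)\}$. By Lemma 1.2, $\|e_n\|\le\lambda_n\mu\|F(T_ny_n)\|\to0$. As $x^*\in C_{n+1}$, we may take $z=x^*$ in (2.3):

$$\frac a2\|v_n\|^2\le g_n(x^*)\le\|x_n-x^*\|\,\|v_n\|+\|e_n\|\,\|y_n-x^*\|\longrightarrow0.\tag{2.6}$$

Hence $v_n\to0$. Since $(1-q)\|u_n\|\le\|v_n\|$ by (2.4), also $u_n\to0$. Therefore

$$y_n=x_n-\alpha_nu_n\longrightarrow x^*,\qquad y_n-T_ny_n=v_n-e_n\longrightarrow0.\tag{2.7}$$

Each $T_i$ is continuous and equals $T_n$ for infinitely many $n$. Passing to the limit in (2.7) along those $n$ gives $T_ix^*=x^*$. Thus $x^*\in\Omega$. □

**Corollary 2.3** ([8, Theorem 2.2]). *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction with a fixed point, and let $F$, $\mu$, $\{\alpha_n\}$ and $\{\lambda_n\}$ be as in Theorem 2.2. Then the sequences $\{x_n\}$ and $\{y_n\}$ given by (2.1) with $T_n=T$ converge in norm to $P_{\operatorname{Fix}(T)}x_0$.*

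*Proof.* Take $N=1$ in Theorem 2.2. □

Theorem YLM is the further special case $F=I$, $\mu=1$, $\lambda_n=0$.

**Remark 2.4.** The proof uses pseudocontractivity only through (1.2), and the cyclic order only through the fact that each mapping recurs infinitely often. It therefore applies unchanged to a finite or countable family of $L$-Lipschitzian self-mappings of $C$ with $\Omega\neq\emptyset$, provided that each member satisfies (1.2) for all $p\in\Omega$ and is used infinitely often. The hypotheses on $F$ and on the parameters remain those of Theorem 2.2.

**Remark 2.5.** The Lipschitz bound in (2.4), its use in deducing $u_n\to0$, and the splitting $v_n=(y_n-T_ny_n)+e_n$ all occur within the calculations of [8]. The present proof differs from that one in three ways.

1. The splitting is applied directly to $g_n(p)$. The line (2.5) then replaces the expansion and estimation of $\|x_n-p-\alpha_nv_n\|^2$ in [8, (2.33), (2.35)–(2.38)], and the auxiliary point $x_n-\alpha_nv_n$ is never introduced.
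2. Thanks to Lemma 1.1, the inequality (2.3) can be tested at $x^*$ rather than at $x_{n+1}$. Continuity of the $T_i$ then replaces the weak topology, the demiclosedness theorem, and the estimates for $\|x_n-x_{n+i}\|$ and $\|x_n-T_{n+i}x_n\|$.
3. Closedness and convexity of $\Omega$, obtained in [8] from the resolvents $(2I-T_i)^{-1}$, are not needed in advance. They follow from the proof: if $x_0$ lies in the closed convex hull of $\Omega$, then $x_0\in D$, so $x_0=x^*\in\Omega$.
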